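\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear]{natbib}

\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BO}{\mathcal{BO}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Robust Forecast Aggregation with Any Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two Bayesian experts forecast a state with $K$ possible values. One is
better informed than the other, but the aggregator knows neither which one nor the
underlying model. For $K=2$, Arieli, Babichenko and Smorodinsky found the minimax
regret under square loss, and they left larger state spaces open. We determine the
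minimax regret exactly for every $K$ and give an explicit scheme that attains it.
The regret increases with $K$ and converges to $2/27$. We also solve the problem for
outcomes in a Euclidean ball, where the answer is the same in every dimension.
\end{abstract}

\section{Introduction}

Suppose that two analysts publish probabilities for a home win, a draw and an away
win in a football match. The first announces $(0.7,0.2,0.1)$ and the second
$(0.2,0.3,0.5)$. They use the same sound model and the same data, except that one of
them has also seen the line-ups. A reader who knew which one would simply follow her.
What should a reader believe if he does not know?

The same question arises when two undated reports come from a source that accumulates
evidence over time. The uncertainty in such reports is seldom binary. A diagnosis is
chosen among many diseases, and an election may have many candidates.

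We study the question in the framework of \citet{ABS}, henceforth ABS. It has three
ingredients.
\begin{itemize}
\item The \emph{experts} have a common prior and report their posteriors. They are
\emph{Blackwell-ordered}: one of them knows everything that the other knows.
\item The \emph{aggregator} sees the two reports and nothing else. His own forecast
is scored by the square loss.
\item His \emph{regret} is the largest expected amount, over all information
structures, by which his loss exceeds that of an omniscient expert who knows the
structure and the signals.
\end{itemize}
Theorem 1 of ABS states that with two states the minimax regret is
$\frac18(5\sqrt5-11)$. Their concluding section lists larger state spaces as an open
direction. We settle this question for two Blackwell-ordered experts.

\subsection{Our Contribution}

Theorem \ref{th:main} shows that with $K\ge2$ states the minimax regret is exactly
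\begin{equation}\label{eq:value}
V_K=\tfrac12\,r_K^2(2r_K-1),\qquad\text{where}\quad
r_K=\frac{\sqrt{9K^2-8K}-3K+4}{4}.
\end{equation}
We sum squared errors over all states, which for $K=2$ doubles the loss used by ABS.
Thus $V_2=\frac14(5\sqrt5-11)$ is their value. Table \ref{tb:values} compares $V_K$
with the bounds that follow directly from the binary theorem and from averaging
(Section \ref{sec:naive}). With many states, averaging has regret close to $1/4$,
whereas the optimal regret is always below $2/27$.

\begin{table}[h]
\centering
\caption{Minimax regret for two Blackwell-ordered experts.}\label{tb:values}
\medskip
\begin{tabular}{lccccc}
\toprule
Number of states & 2 & 3 & 4 & 10 & $K\to\infty$\\
\midrule
Direct lower bound & 0.0451 & 0.0451 & 0.0451 & 0.0451 & 0.0451\\
Exact value $V_K$  & 0.0451 & 0.0559 & 0.0608 & 0.0690 & 0.0741\\
Direct upper bound & 0.0451 & 0.0676 & 0.0902 & 0.2250 & 0.2500\\
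\bottomrule
\end{tabular}
\end{table}

The optimal scheme is a weighted average of the two forecasts. Its weights have a
closed form once each forecast has been sorted.

The upper bound requires a different argument from that of ABS. They reduce the
adversary's problem to three variables and maximize numerically. With $K$ states the
same reduction leaves on the order of $K^2$ variables. We instead bound the
aggregator's error pointwise by a function that is affine in the better forecast. The
proof uses no numerical optimization, so it also gives an analytic derivation of the
binary value.

Theorem \ref{th:ball} applies the method to experts who report expectations of a
random vector in the unit ball. There the minimax regret is $\frac12(5\sqrt5-11)$ in
every dimension.

\subsection{Related Literature}

The closest work is ABS. The model is theirs, and our lower bound is a symmetric
$K$-state version of their construction. \citet{CPT} show that the binary
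Blackwell-ordered value is unchanged when the outcome is driven by a latent state
whose two possible values are unknown. The outcome in their model is still binary,
and the value is attained by the scheme of ABS. We know of no earlier determination
of the minimax square-loss regret for any $K\ge3$.

A second line of work concerns two conditionally independent experts and a binary
state. \citet{GHHKSY} give approximation algorithms for the optimal scheme and reach
a numerical regret of $0.0226$, and \citet{CPT} match this with a closed-form rule.
Outcomes that are not binary have been studied under other criteria. \citet{NR} prove
ratio guarantees for estimates of a real quantity under a substitutes condition on the
signals. \citet{LC} study how many past observations are needed to learn an
aggregator, including for events with several outcomes.

Our tools have classical origins. Bounding an expectation over posteriors by an affine
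majorant is the dual form of concavification \citep{AM}. Deriving a martingale
inequality from a pointwise one is a general principle; see \citet{BN}. We also use
Helmert's orthogonal contrasts and the rearrangement inequality
\citep[Chapter X]{HLP}. The new ingredients are the particular majorant and the
inequality it satisfies (Proposition \ref{pro:key}).

\section{Model}

The state space is $\Omega=\{1,\dots,K\}$. Let $\Delta\subset\mathbb R^K$ be the
probability simplex, with vertices $e_1,\dots,e_K$ and center $u$. Norms and inner
products are Euclidean, and $z_+=\max\{z,0\}$.

An \emph{information structure} $\p$ is a joint distribution of the state $\omega$
and two signals $s=(s_1,s_2)$. Expert $i$ reports
$x_i=\E[e_\omega\mid s_i]\in\Delta$, and the omniscient expert reports
$\hat x=\E[e_\omega\mid s]$. An \emph{aggregation scheme} is a measurable map
$f:\Delta^2\to\Delta$. Its \emph{relative loss} under $\p$ and its \emph{regret} over
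a class $\mathcal C$ of structures are
\[
L(f,\p)=\E\big[\|f(x_1,x_2)-e_\omega\|^2-\|\hat x-e_\omega\|^2\big],
\qquad
R_{\mathcal C}(f)=\sup_{\p\in\mathcal C}L(f,\p).
\]
Lemma 1 of ABS carries over to this setting.

\begin{lemma}\label{lem:sq}
$L(f,\p)=\E\|f(x_1,x_2)-\hat x\|^2$.
\end{lemma}
\begin{proof}
Expand $\|(f-\hat x)+(\hat x-e_\omega)\|^2$. Given $s$, the first vector is constant
and the second has mean zero, so the cross term has expectation zero.
\end{proof}

\section{Blackwell-Ordered Experts with Many States}

\begin{definition}
An information structure is \emph{Blackwell-ordered} if one expert's signal is a
function of the other's. The class of such structures is denoted by $\BO$.
\end{definition}

Write $Y$ for the forecast of the less-informed expert and $X$ for that of the
better-informed one. Then $\hat x=X$ and $\E[X\mid Y]=Y$. In particular
$\E[X_k\mathbf 1_{Y_k=0}]=0$ for every $k$, so the support of $X$ is almost surely
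contained in that of $Y$.

\subsection{Naive aggregation schemes}\label{sec:naive}

\subsubsection*{Averaging}
The scheme $\frac12(x_1+x_2)$ has relative loss
\[
\tfrac14\E\|X-Y\|^2=\tfrac14\big(\E\|X\|^2-\E\|Y\|^2\big)\le\tfrac{K-1}{4K}.
\]
Equality holds when the prior is uniform, one expert learns nothing and the other
learns the state.

\subsubsection*{Aggregating state by state}
One can apply the binary scheme of ABS to each event $\{\omega=k\}$ and project the
resulting vector onto $\Delta$. Adding up their guarantees bounds the regret by
$\frac K8(5\sqrt5-11)$, which grows linearly in $K$.

The last row of Table \ref{tb:values} is the smaller of these two bounds. The first
row comes from an adversary who uses only two of the states.

\subsection{Optimal Aggregation}

Fix $K$ and write
\[
r=r_K,\qquad \theta=2r-1,\qquad \gamma=\frac{K-1}{K},\qquad v=r(1-r)^2 .
\]
The number $r$ is the positive root of $2r^2+(3K-4)r-2(K-1)=0$, and it lies in
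$(\frac12,\frac23)$. Rearranging this equation gives
\begin{equation}\label{eq:r}
r\theta=2\gamma(1-r)^2,\qquad\text{and hence}\qquad V_K=\gamma v .
\end{equation}
The function $r(2r-1)/(1-r)^2$ increases on $(\frac12,1)$ and equals $2$ at
$\frac23$. Therefore $r_K$ increases from $r_2=\frac12(\sqrt5-1)$ to $\frac23$, and
$V_K$ increases to $\frac2{27}$. Meanwhile $v$ decreases from
$\frac12(5\sqrt5-11)=0.0901\ldots$ to $\frac2{27}$.

We describe a forecast by how sharply it separates its likely states from the
others. Given $y\in\Delta$, list the states as $\sigma_1,\dots,\sigma_K$ so that
$y_{\sigma_1}\ge\dots\ge y_{\sigma_K}$, breaking ties by index. For $1\le j\le K-1$
put
\[
h_j(y)=e_{\sigma_1}+\dots+e_{\sigma_j}-j\,e_{\sigma_{j+1}},\qquad
q_j(y)=\ip{h_j(y)}{y},\qquad w_j=\frac1{j(j+1)} .
\]
We call the numbers $q_j(y)$ the \emph{contrasts} of $y$. They lie in $[0,1]$, and
$q_j(y)=1$ exactly when $y_{\sigma_{j+1}}=0$. Note that $\sum_jw_j=\gamma$. For a
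function $g:[0,1)\to\mathbb R$ define the vector
\[
[g](y)=\sum_{j:\,q_j(y)<1}w_j\,g(q_j(y))\,h_j(y).
\]
We apply this to
\[
\phi(q)=\begin{cases}
4vq & \text{if } 0\le q\le\frac12,\\
v/(1-q) & \text{if } \frac12\le q<1 .
\end{cases}
\]
The function $\phi$ is increasing, convex and continuously differentiable, and
$(1-q)\phi(q)\le v$. Define the \emph{budget}
\begin{equation}\label{eq:budget}
B_y(x)=\gamma v+\ip{[\phi](y)}{y-x}.
\end{equation}
It is the error that the aggregator allows himself when $y$ is the less-informed
forecast and $x$ the better one. The budget is affine in $x$ and equals $V_K$ at
$x=y$. It is also nonnegative: for $x\in\Delta$ we have $\ip{h_j(y)}{x}\le1$, so
\begin{equation}\label{eq:pos}
B_y(x)\ge\gamma v-\sum_{j:\,q_j(y)<1}w_j\,\phi(q_j(y))\,(1-q_j(y))\ge0 .
\end{equation}

The aggregator does not know which forecast is the better one, so he must respect two
budgets at once. The next proposition says that he can.

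\begin{proposition}\label{pro:key}
If $x,y\in\Delta$ have the same support, then
\[
\sqrt{B_y(x)}+\sqrt{B_x(y)}\ \ge\ \|x-y\| .
\]
\end{proposition}

The proof is in Appendix \ref{app:key}. For forecasts with the same support, define
the \emph{contrast scheme} by
\begin{equation}\label{eq:scheme}
f_{con}(x_1,x_2)=
\frac{\sqrt{B_{x_1}(x_2)}\;x_1+\sqrt{B_{x_2}(x_1)}\;x_2}
     {\sqrt{B_{x_1}(x_2)}+\sqrt{B_{x_2}(x_1)}} .
\end{equation}
The denominator is positive, by Proposition \ref{pro:key} if $x_1\ne x_2$ and because
$V_K>0$ otherwise. If one support is strictly contained in the other, $f_{con}$
returns the forecast with the smaller support. In the remaining case, which has
probability zero, it returns the average.

In the football example the weights are about $0.56$ and $0.44$, and the aggregate is
about $(0.48,0.24,0.28)$. For $K=2$, when one expert gives a state probability at most
$\frac14$ and the other gives it at least $\frac34$, formula \eqref{eq:scheme} reduces
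to the precision scheme of ABS.

\begin{theorem}\label{th:main}
For every $K\ge2$ and every aggregation scheme $f$,
\[
R_{\BO}(f_{con})=V_K\le R_{\BO}(f),
\]
where $V_K$ is given by \eqref{eq:value}. In particular, $\frac2{27}$ is the smallest
regret that can be guaranteed for all finite state spaces.
\end{theorem}

\begin{proof}
We first give a strategy for the adversary. Let $y^i=re_i+(1-r)u$. Draw $i$ uniformly
from $\Omega$. With probability $1-\theta$ set $X=e_i$. With probability $\theta$ set
$X=y^j$, where $j$ is uniform on $\Omega\setminus\{i\}$. Finally draw $\omega$ from the
distribution $X$. The better-informed expert observes $(i,X)$ and therefore reports
$X$. The other expert observes only $i$. Since
$\sum_{j\ne i}(e_j-u)=-(e_i-u)$,
\[
\E[X\mid i]-u=\Big(1-\theta-\frac{r\theta}{K-1}\Big)(e_i-u).
\]
By \eqref{eq:r}, $\frac{r\theta}{K-1}=2(1-r)^2-r\theta$. The factor in parentheses is
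thus $2r(1-r)+r\theta=r$, and the less-informed expert reports $y^i$.

The adversary assigns the two roles by a fair coin. With probability $\theta$ the
aggregator sees a pair $(y^i,y^j)$ with $i\ne j$. Given such a pair, each of its
members is equally likely to be $X$. His conditional expected squared distance from
$X$ is then at least $\frac14\|y^i-y^j\|^2=\frac12r^2$, whatever he reports. By Lemma
\ref{lem:sq}, every scheme has relative loss at least $\frac12r^2\theta=V_K$ under one
of the two assignments.

We turn to the guarantee of $f_{con}$. Fix $\p\in\BO$. We claim that almost surely
\begin{equation}\label{eq:pointwise}
\|f_{con}(x_1,x_2)-X\|^2\le B_Y(X).
\end{equation}
If the support of $X$ is strictly contained in that of $Y$, the left side is zero and
\eqref{eq:pos} applies. If the supports are equal, then by \eqref{eq:scheme} and
Proposition \ref{pro:key},
\[
\|f_{con}(x_1,x_2)-X\|
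=\frac{\sqrt{B_Y(X)}\;\|X-Y\|}{\sqrt{B_Y(X)}+\sqrt{B_X(Y)}}\le\sqrt{B_Y(X)} .
\]
This proves the claim. Since $B_Y$ is affine and $\E[X\mid Y]=Y$, we have
$\E[B_Y(X)\mid Y]=B_Y(Y)=V_K$. Taking expectations in \eqref{eq:pointwise} gives
$L(f_{con},\p)\le V_K$. The last assertion follows from $V_K\uparrow\frac2{27}$.
\end{proof}

\subsection{Idea of the proof of Proposition \ref{pro:key}}

The proposition amounts to the inequalities
$\alpha B_y(x)+\beta B_x(y)\ge\|x-y\|^2$ for all positive weights with
$1/\alpha+1/\beta=1$. Suppose that $x$ and $y$ rank the states in the same way. Then
they share the orthogonal vectors $h_j$, and the inequality splits into $K-1$
one-dimensional inequalities. The difficulty is that the rankings may differ, as they
do under the adversary's optimal strategy.

When the weights are far apart, rearrangement shows that equal rankings are the worst
case. When the weights are close, we split $\phi$ into a linear part, a bounded part
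and a part that vanishes for small contrasts. The linear part does not depend on the
rankings. The bounded part gives a point of a scaled simplex, whatever the ranking.
For the third part equal rankings are again the worst case. The resulting estimate is
exact at $\alpha=\beta=2$.

\section{Vector-Valued Outcomes}

Experts often report expectations rather than full distributions. Suppose that the
outcome is a random vector $Z$ in the closed unit ball of $\mathbb R^N$, with an
arbitrary distribution. Expert $i$ reports $\E[Z\mid s_i]$, and a forecast $z$ incurs
the loss $\|z-Z\|^2$. Regret is defined as before, with $Z$ in place of $e_\omega$.

\begin{theorem}\label{th:ball}
For two Blackwell-ordered experts and outcomes in the unit ball of $\mathbb R^N$, the
minimax regret is $\frac12(5\sqrt5-11)$ for every $N\ge1$.
\end{theorem}

For $N=1$ this is the value of ABS, rescaled from $[0,1]$ to $[-1,1]$. Additional
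dimensions therefore do not help the adversary in a ball, although they do help him in
a simplex. Appendix \ref{app:ball} gives the optimal scheme and the proof.

\section{Discussion}

\subsection{Choice of benchmark}

ABS also consider two weaker benchmarks: the better of the two experts, and a Bayesian
who knows the information structure but sees only the forecasts. In a
Blackwell-ordered structure both report $X$, so our theorems hold for them as well.

The lower bound in Theorem \ref{th:main} uses the uniform prior and a single structure,
up to the names of the experts. Telling the aggregator these would not reduce his
regret. The entire worst-case cost comes from not knowing who is better informed.

\subsection{Extensions}

Our results concern two experts and the square loss, and the proof uses both features.
With two experts the aggregator needs a point in the intersection of two Euclidean
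balls, and such a point exists as soon as the sum of the radii is at least the distance
between the centers. With more experts, pairwise intersection no longer suffices once
$K\ge3$. With other scoring rules the loss no longer splits along orthogonal
contrasts. We do not treat these cases, nor that of conditionally independent signals
about many states.

\appendix

\section{Proof of Proposition \ref{pro:key}}\label{app:key}

It suffices to treat forecasts with full support. Indeed, let $x$ and $y$ have the same
support, and put $x^\eta=(1-\eta)x+\eta u$ and $y^\eta=(1-\eta)y+\eta u$ for
$0<\eta<1$. Then $h_j(y^\eta)=h_j(y)$ and $q_j(y^\eta)=(1-\eta)q_j(y)$. If $q_j(y)=1$,
both $x$ and $y$ are supported on $\{\sigma_1,\dots,\sigma_j\}$. In that case
$\ip{h_j(y)}{y^\eta-x^\eta}=0$, and the index $j$ contributes nothing to the inner
product in $B_{y^\eta}(x^\eta)$. Hence $B_{y^\eta}(x^\eta)\to B_y(x)$ as $\eta\to0$,
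and likewise with $x$ and $y$ exchanged.

From now on $x$ and $y$ have full support. Write
\[
d=y-x,\qquad q_j=q_j(y),\qquad q_j'=q_j(x),
\]
so that $q_j,q_j'\in[0,1)$. The vectors $h_j(y)$ form an orthogonal basis of the space
of vectors with coordinate sum zero, and $\|h_j(y)\|^2=1/w_j$. Consequently
$[\id](y)=y-u$, where $\id(q)=q$, and
\begin{equation}\label{eq:d}
d=[\id](y)-[\id](x).
\end{equation}
Call $g:[0,1)\to\mathbb R$ \emph{admissible} if it is nondecreasing and $g(0)=0$.

\begin{lemma}\label{lem:sort}
Let $g$ and $\tilde g$ be admissible.
\begin{enumerate}
\item[(a)] $\ip{[g](y)}{[\tilde g](x)}\le\sum_jw_j\,g(q_j)\,\tilde g(q_j')$, with
equality if $x=y$.
\item[(b)] If $g\le m$ and $\tilde g\le\tilde m$, then
$\|[g](y)-[\tilde g](x)\|^2\le m^2+\tilde m^2-(m-\tilde m)^2/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q_0=0$. We have $q_j-q_{j-1}=j(y_{\sigma_j}-y_{\sigma_{j+1}})\ge0$. The coordinate
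of $[g](y)$ at $\sigma_i$ is
\[
\sum_{j\ge i}w_j\,g(q_j)-\frac{g(q_{i-1})}{i}.
\]
The coordinate at $\sigma_j$ therefore exceeds the one at $\sigma_{j+1}$ by
$(g(q_j)-g(q_{j-1}))/j\ge0$. So the decreasing rearrangement of $[g](y)$ is
$\sum_jw_jg(q_j)h_j^\circ$, where $h_j^\circ=e_1+\dots+e_j-je_{j+1}$. The same holds for
$[\tilde g](x)$ with coefficients $\tilde g(q_j')$. The inner product of two vectors is
at most that of their decreasing rearrangements. Together with orthogonality this
gives (a).

For (b), the coordinates of $[g](y)$ sum to zero, and the smallest is
$-g(q_{K-1})/K\ge-m/K$. Thus $z=[g](y)+mu$ is a nonnegative vector with sum $m$.
Similarly $\tilde z=[\tilde g](x)+\tilde mu$ is nonnegative with sum $\tilde m$. It
follows that
\[
\|[g](y)-[\tilde g](x)\|^2=\|z-\tilde z\|^2-\frac{(m-\tilde m)^2}{K}
\le m^2+\tilde m^2-\frac{(m-\tilde m)^2}{K}. \qedhere
\]
\end{proof}

For $A,A'\ge0$, the number $(\sqrt A+\sqrt{A'})^2$ is the infimum of
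$\alpha A+\beta A'$ over $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$. So we must show,
for all such weights, that
\begin{equation}\label{eq:G}
\begin{split}
G&:=\alpha B_y(x)+\beta B_x(y)-\|d\|^2\\
&\phantom{:}=(\alpha+\beta)\gamma v+\ip{\alpha[\phi](y)-\beta[\phi](x)}{d}-\|d\|^2
\end{split}
\end{equation}
is nonnegative. Exchanging $x$ and $y$ if necessary, we may assume $\alpha\le\beta$.
Then there is $\varepsilon\in[0,1)$ with
\[
\alpha=\frac{2(1+\varepsilon^2)}{(1+\varepsilon)^2},\qquad
\beta=\frac{2(1+\varepsilon^2)}{(1-\varepsilon)^2},\qquad
\alpha+\beta=4\Big(\frac{1+\varepsilon^2}{1-\varepsilon^2}\Big)^2 .
\]
Here $\alpha$ decreases and $\alpha+\beta$ increases with $\varepsilon$. Let
$\varepsilon_0=\frac3{10}$ if $K=2$ and $\varepsilon_0=\frac38$ if $K\ge3$. The
following two lemmas complete the proof.

\begin{lemma}\label{lem:close}
If $\varepsilon\le\varepsilon_0$, then $G\ge0$.
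\end{lemma}

\begin{lemma}\label{lem:far}
If $\varepsilon>\varepsilon_0$, then $G\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:close}]
Set
\[
a=(1-r)(1-\varepsilon),\qquad b=(1-r)(1+\varepsilon),\qquad
c=\frac{2r(1+\varepsilon^2)}{(1-\varepsilon^2)^2}.
\]
Then $c\ge2r>1$, $v\alpha=ca^2$ and $v\beta=cb^2$. Moreover $0<a\le b\le\frac12$. For
$K=2$ this holds because $b<0.382\cdot1.3<\frac12$. For $K\ge3$ we have
$r\ge r_3=\frac14(\sqrt{57}-5)>\frac7{11}$, so $b<\frac4{11}\cdot\frac{11}8=\frac12$.

\medskip\noindent\emph{Step 1: splitting $\phi$.}
For $t\in(0,\frac12]$ define
\[
\chi_t(q)=\frac{(q-1+t)_+^2}{1-q},\qquad
\tau_t(q)=q+\chi_t(q)-\frac{t^2}{v}\,\phi(q).
\]
The function $\chi_t$ is admissible. On $[0,1-t]$ it vanishes, and by convexity
$\phi'\le\phi'(1-t)=v/t^2$ there, so $\tau_t$ is nondecreasing on this interval. On
$[1-t,1)$ we have $\chi_t(q)=\frac{t^2}{1-q}-2t+1-q$ and $\phi(q)=\frac v{1-q}$, so
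$\tau_t=1-2t$. Thus $\tau_t$ is admissible and $\tau_t\le1-2t$.

By construction $\alpha\phi=c(\id+\chi_a-\tau_a)$ and
$\beta\phi=c(\id+\chi_b-\tau_b)$. Put $T=[\tau_a](y)-[\tau_b](x)$. Then \eqref{eq:d}
and \eqref{eq:G} give
\begin{equation}\label{eq:split}
G=c\gamma(a^2+b^2)+(c-1)\|d\|^2-c\ip{T}{d}+c\ip{[\chi_a](y)-[\chi_b](x)}{d}.
\end{equation}

\medskip\noindent\emph{Step 2: the last term.}
We claim that for all $q,q'\in[0,1)$,
\begin{equation}\label{eq:chi}
(\chi_a(q)-\chi_b(q'))(q-q')\ge-(b-a)^2 .
\end{equation}
If $q\le q'$, both factors are nonpositive. Otherwise let $\delta=q-q'>0$. By the
Cauchy--Schwarz inequality,
\[
\chi_b(q')\le\frac{\big((q-1+a)_++(b-a)\big)^2}{(1-q)+\delta}
\le\chi_a(q)+\frac{(b-a)^2}{\delta},
\]
which is \eqref{eq:chi}. Now expand the last inner product in \eqref{eq:split} using
\eqref{eq:d}. The two terms that involve both $x$ and $y$ have a negative sign, so
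Lemma \ref{lem:sort}(a) yields
\[
\ip{[\chi_a](y)-[\chi_b](x)}{d}
\ge\sum_jw_j(\chi_a(q_j)-\chi_b(q_j'))(q_j-q_j')\ge-\gamma(b-a)^2 .
\]
Substituting in \eqref{eq:split} and completing the square in $d$, we obtain
\begin{equation}\label{eq:reduced}
G\ge2c\gamma ab-\frac{c^2\|T\|^2}{4(c-1)}
=\frac{c^2}{4(c-1)}\Big(8\gamma ab\Big(1-\frac1c\Big)-\|T\|^2\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the bounded part.}
Apply Lemma \ref{lem:sort}(b) with $m=1-2a=\theta+2(1-r)\varepsilon$ and
$\tilde m=1-2b=\theta-2(1-r)\varepsilon$. It gives
$\|T\|^2\le2\theta^2+8(1-\frac2K)(1-r)^2\varepsilon^2$. By \eqref{eq:r} and
$1-\frac2K\le\gamma$,
\begin{equation}\label{eq:T}
\|T\|^2\le\frac{4\gamma(1-r)^2}{r}\,\big(\theta+2r\varepsilon^2\big).
\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
From the definitions of $a$, $b$ and $c$,
\[
8\gamma ab\Big(1-\frac1c\Big)=\frac{4\gamma(1-r)^2}{r}
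\Big(2r(1-\varepsilon^2)-\frac{(1-\varepsilon^2)^3}{1+\varepsilon^2}\Big).
\]
Subtracting \eqref{eq:T} and using $\theta=2r-1$, we get
\[
8\gamma ab\Big(1-\frac1c\Big)-\|T\|^2\ge
\frac{4\gamma(1-r)^2}{r}\,\varepsilon^2
\Big(\frac{4-3\varepsilon^2+\varepsilon^4}{1+\varepsilon^2}-4r\Big).
\]
Since $\varepsilon^2\le\frac9{64}<\frac16$, the last fraction is at least $3$, while
$4r<\frac83$. Hence $G\ge0$ by \eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
We first check that
\begin{equation}\label{eq:weights}
v(\alpha+\beta)>\tfrac12\qquad\text{and}\qquad v\beta>\tfrac38 .
\end{equation}
For $K=2$ we have $v>0.09$ and $\alpha+\beta>4(109/91)^2>5.7$. For $K\ge3$ we have
$v>\frac2{27}$ and $\alpha+\beta>4(73/55)^2>7$. This proves the first inequality. The
second follows from it, because $\varepsilon>\frac3{10}$ gives
$v\alpha<0.091\cdot1.3<\frac18$.

The function $\psi=\phi-4v\,\id$ is admissible. Expand \eqref{eq:G} using
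\eqref{eq:d}. The terms that involve both $x$ and $y$ add up to
\[
-\alpha\ip{[\psi](y)}{[\id](x)}-\beta\ip{[\id](y)}{[\psi](x)}
-\big(4v(\alpha+\beta)-2\big)\ip{[\id](y)}{[\id](x)} .
\]
All three coefficients are negative by \eqref{eq:weights}. Apply Lemma
\ref{lem:sort}(a) to these terms, and its equality case to the other inner products.
The result is $G\ge\sum_jw_j\Gamma(q_j,q_j')$, where
\[
\Gamma(q,q')=\alpha\big(v+\phi(q)(q-q')\big)+\beta\big(v+\phi(q')(q'-q)\big)-(q-q')^2 .
\]

It remains to show that $\Gamma\ge0$ on $[0,1)^2$. Let $p=\max\{q,q'\}$,
$p'=\min\{q,q'\}$ and $\delta=p-p'$, and put
\[
H=v+\phi(p)\delta,\qquad H'=v-\phi(p')\delta .
\]
Then $H\ge H'\ge0$, since $\delta\le1-p'$. Using $1<\alpha\le\beta$ and
\eqref{eq:weights},
\[
\Gamma(q,q')\ge\alpha H+\beta H'-\delta^2\ge H+\frac{3}{8v}H'-\delta^2 .
\]

Suppose that $p'\ge\frac12$. Then $\delta<\frac12$ and
$H\ge v+\phi(\frac12+\delta)\delta=v/(1-2\delta)$. This is at least $\delta^2$,
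because $\delta^2(1-2\delta)\le\frac1{27}<v$.

Suppose that $p'<\frac12$. Then $\frac3{8v}H'=\frac38-\frac32p'\delta$. We also have
$\phi(p)\ge\frac32p-\frac56$. For $p\le\frac12$ the right side is negative, and for
$p>\frac12$ the inequality follows from
$\frac v{1-p}+\frac32(1-p)\ge2\sqrt{3v/2}\ge\frac23$. Therefore
\[
\Gamma(q,q')\ge\frac38-\frac56\,\delta+\frac12\,\delta^2
\ge\frac38-\frac{25}{72}>0 . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:ball}}\label{app:ball}

Lemma \ref{lem:sq} and the relations $\hat x=X$ and $\E[X\mid Y]=Y$ hold as before.
Throughout this proof $r$, $\theta$, $v$, $\phi$ and $\varepsilon_0$ take their values
for $K=2$. In particular $v=2V_2=\frac12(5\sqrt5-11)$ and $r\theta=(1-r)^2$.

For the lower bound, use the adversary's strategy of Theorem \ref{th:main} for $K=2$,
and identify the two states with antipodal unit vectors. This doubles squared distances
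between forecasts, so every scheme has regret at least $2V_2=v$.

For the upper bound, let $\|y\|<1$ and redefine
\[
[g](y)=g(\|y\|)\frac{y}{\|y\|},\qquad [g](0)=0,\qquad
B_y(x)=v+\ip{[\phi](y)}{y-x}.
\]
For $\|x\|\le1$ we have $B_y(x)\ge v-\phi(\|y\|)(1-\|y\|)\ge0$.

We claim that the inequality of Proposition \ref{pro:key} holds whenever
$\|x\|,\|y\|<1$. Repeat the proofs of Lemmas \ref{lem:close} and \ref{lem:far} with a
single index $j=1$, with $q_1=\|y\|$ and $q_1'=\|x\|$, and with $w_1$ and $\gamma$ both
replaced by $1$. Those proofs use the simplex and \eqref{eq:r} only through
\eqref{eq:d}, Lemma \ref{lem:sort}(a) and \eqref{eq:T}. Here \eqref{eq:d} is immediate,
and Lemma \ref{lem:sort}(a) is the Cauchy--Schwarz inequality. The bound \eqref{eq:T}
with $\gamma=1$ follows from the triangle inequality:
\[
\|T\|^2\le\big((1-2a)+(1-2b)\big)^2=4\theta^2=\frac{4(1-r)^2}{r}\,\theta .
\]
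This proves the claim.

Let the aggregator use \eqref{eq:scheme} when both forecasts have norm less than $1$,
and otherwise report a forecast of norm $1$. On the event $\|Y\|=1$ we have $X=Y$
almost surely, because $\E[\|X-Y\|^2\mid Y]\le1-\|Y\|^2$. His error there is zero. On
the event $\|Y\|<1$, his squared distance from $X$ is at most $B_Y(X)$. This follows
from the claim if $\|X\|<1$, and from $B_Y(X)\ge0$ if $\|X\|=1$. Since
$\E[B_Y(X)\mid Y]=v$ on this event, the relative loss is at most $v$. \qed

\end{document}
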